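# Almost-Invariant Function Spaces in Fitted Policy Iteration: Rigidity and Non-Existence

Claude

*Autonomous unpublished manuscript*

***Abstract*— Finite-sample bounds for fitted policy iteration assume a function space of small capacity, used separately for each action, that the Bellman operators map almost into itself. We ask which spaces can have this property. Suppose that one step inflates the sampling distribution by a bounded factor, and that the agent can stand still: some fixed action sequence returns to the current state with discounted probability at least 0.9. We prove that an $\epsilon$-invariant space that contains the constants and has VC-crossing dimension $d$ can then be replaced by a lookup table with at most $3d$ cells. The table approximates every member of the space and is itself invariant, both up to $O(\epsilon\log\log(1/\epsilon))$ in $L^1$, with a constant independent of $d$. The same holds for the optimality operator and the pseudo-dimension, for truncations of spaces closed under affine changes of the output. We also construct a two-dimensional problem, with fast mixing and finite future-state smoothness constants, in which the invariance error of policy iteration is bounded away from zero over all totally bounded spaces. The main tool is a new stability theorem for Boolean algebras of sets.**

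## I. Introduction

Antos, Szepesvári and Munos [1] proved that fitted policy iteration learns a near-optimal policy from a single trajectory. Their theorem needs a function space $\mathcal F$, used once for each action, that has finite capacity and is almost invariant under the evaluation operators of its own greedy policies. Assumptions of this kind are now called low inherent Bellman error, or Bellman completeness. They underlie much of the theory of batch reinforcement learning [2]–[4], including recent minimax results [6], and they cannot simply be replaced by realizability [5].

The authors of [1] ask whether such a space exists at all. They construct one when the rewards are Hölder continuous and the transition probabilities are Hölder continuous in total variation. Their other conditions also admit systems with deterministic or jump components, and for these the question is left open. A second question lies behind it. Their bound trades invariance error against capacity, so how good can this trade-off be made by choosing the space well?

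We answer both questions for problems in which the agent can stand still, under a one-step smoothness condition that the assumptions of [1] imply. For discount factors near one, this covers problems with a wait action or a move that can be undone, and finely sampled jump processes such as queueing networks. The remaining actions may be deterministic or stochastic.

- **Rigidity.** An almost-invariant space that contains the constants can be replaced by a lookup table. The table is at most three times as large, represents the same functions up to a small error, and is nearly as invariant. The best trade-off is therefore essentially that of state aggregation.
- **Exponential size.** If such a space contains the coordinate functions of $[0,1]^s$ and the sampling density is bounded, then either its dimension is exponential in $s$ or its invariance error exceeds a constant. This holds whatever the rewards are.
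- **Non-existence.** There is a problem on the two-dimensional torus that meets the mixing and smoothness conditions of the $L^2$ bound of [1], and in which no space of finite capacity has small invariance error.

The first two results also hold for the optimality operator if the space is obtained by truncating a class closed under affine changes of the output. They extend to arbitrary dynamics, with an extra error term that measures how often the dynamics carries a state across the level sets of the space.

The reason for rigidity is simple. Comparing actions performs Boolean operations on level sets, and invariance returns the result to the space. With exact invariance the level sets form a Boolean algebra. In the approximate case each operation costs an error $\epsilon$, so assembling $d$ pieces costs about $d\epsilon$. This says nothing when $d\gg1/\epsilon$, which is the case of interest. Our main technical contribution is to remove the dependence on $d$ altogether.

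Section II fixes notation, and Section III recalls the algorithm and its invariance condition. Section IV states and proves the results. Section V discusses the conditions and related work, and Section VI concludes.

## II. Notation

We consider a discounted Markovian Decision Problem (MDP) with a standard Borel state space $\mathcal X$, actions $1,\dots,L$ with $L\ge2$, transition kernels $P_a$, expected rewards $r_a$ and discount factor $\gamma$. By an affine change of scale we take $0\le r_a\le1-\gamma$, so that values lie in $[0,1]$. For a bounded measurable $v$, put
$$T_av=r_a+\gamma P_av .$$
For an action sequence $w=(a_1,\dots,a_k)$, put $T_w=T_{a_1}\cdots T_{a_k}$ and $P_w=P_{a_1}\cdots P_{a_k}$.

The distribution of the sampled states is $\nu$. We write $\|\cdot\|$ for the $L^1(\nu)$ norm, $\operatorname{dist}$ for the corresponding distance to a class, and $\mathcal N(\epsilon,\mathcal F)$ for the covering number. Sets are identified with their indicators.

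*Assumption 1 (One-Step Smoothness):* There is a $K<\infty$ with $\nu P_a\le K\nu$ for every action $a$.

This makes $T_a$ a $K$-Lipschitz map of $L^1(\nu)$. It holds with $K=1/\pi_0$ when, as in [1], $\nu$ is stationary for a behaviour policy that plays each action with probability at least $\pi_0$.

For a finite measurable partition $\mathcal P$, let $\mathcal U(\mathcal P)$ be the family of unions of its cells, and let $E_{\mathcal P}$ be conditional expectation given the cell. The *lookup table* $\operatorname{Tab}(\mathcal P)$ consists of all $[0,1]$-valued functions that are constant on cells.

The *VC-crossing dimension* of $\mathcal F$ is the VC-dimension of the sets $\{f\ge g\}$ with $f,g\in\mathcal F$ [1], [2]. Truncation to $[0,1]$ is denoted by $\Gamma$. Entropy $H$ is measured in bits, $h$ is the binary entropy function, and $\oplus$ is addition modulo 2. The notation $O(\cdot)$ hides absolute constants only. For $0<\epsilon\le1$ we set
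$$\ell(\epsilon)=\epsilon\log_2\log_2(4/\epsilon).$$

## III. Algorithm

Fitted policy iteration represents an action-value function as a tuple $f=(f_1,\dots,f_L)\in\mathcal F^L$. The current policy $\hat\pi(\cdot\,;g)$ is greedy for some $g\in\mathcal F^L$, with ties going to the smallest index. To evaluate it, the algorithm repeatedly forms
$$v_{f,g}(x)=f_{\hat\pi(x;g)}(x)$$
and replaces each $f_a$ by a regression estimate of $T_av_{f,g}$ in $\mathcal F$. Fitted value iteration does the same with $v_{f,f}=\max_jf_j$. The bias of these regressions is measured as follows.

*Definition 1:* The invariance errors of $\mathcal F$ for policy iteration and for value iteration are
$$\epsilon_P(\mathcal F)=\sup_{f,g\in\mathcal F^L}\max_a\operatorname{dist}(T_av_{f,g},\mathcal F),\qquad
\epsilon_V(\mathcal F)=\sup_{f\in\mathcal F^L}\max_a\operatorname{dist}(T_av_{f,f},\mathcal F).$$

Clearly $\epsilon_V\le\epsilon_P$. The hypothesis of [1] uses the $L^2(\nu)$ norm averaged over actions. It implies a bound on $\epsilon_P$ at the cost of a factor $\sqrt L$.

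*Assumption 2 (Function Space):* $\mathcal F$ consists of measurable $[0,1]$-valued functions, and one of the following holds.

- **(P)** $\mathcal F$ contains the constants in $[0,1]$, and $\epsilon_P(\mathcal F)\le\epsilon$. We then put $\mathcal C=\{\{f\ge g\}:f,g\in\mathcal F\}$, and *dimension* means VC-crossing dimension.
- **(V)** $\mathcal F=\Gamma\mathcal G$ for a nonempty class $\mathcal G$ closed under all maps $g\mapsto\alpha g+\beta$ with $\alpha,\beta\in\mathbb R$, and $\epsilon_V(\mathcal F)\le\epsilon$. We then put $\mathcal C=\{\{f>1/2\}:f\in\mathcal F\}$, and *dimension* means pseudo-dimension.

We call the members of $\mathcal C$ *decision sets*. In both cases the VC-dimension of $\mathcal C$ is at most the dimension of $\mathcal F$. Case (V) includes truncated linear models with an intercept, regression trees of a given size, and networks of a given architecture with an unconstrained output layer. Case (P) also allows norm constraints.

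## IV. Main Result

We need one more definition.

*Definition 2:* Let $w$ be an action sequence of length $k\ge1$. A state $x$ is *loose* for a set $A$ if
$$\gamma^kP_w\big(\{y:\mathbb I_A(y)=\mathbb I_A(x)\}\mid x\big)<0.9 .$$
The *drift* $\sigma_w$ is the supremum, over $A\in\mathcal C$, of the $\nu$-measure of the states that are loose for $A$. We say that $w$ *stands still* if $\gamma^kP_w(\{x\}\mid x)\ge0.9$ for $\nu$-almost every $x$.

If $w$ stands still, then $\sigma_w=0$ for every function space.

*Theorem 1 (Rigidity):* Let Assumptions 1 and 2 hold with $0<\epsilon\le1$, and let $\sigma_w\le\epsilon$ for some $w$ of length $k$. Let the integer $d\ge1$ bound either the dimension of $\mathcal F$ or $\log_2\mathcal N(\epsilon,\mathcal F)$. Put
$$\delta=c\,kK^{k+1}\ell(\epsilon),$$
where $c$ is an absolute constant. Then there is a partition $\mathcal P$ with at most $3d$ cells such that

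(a) $\|f-E_{\mathcal P}f\|\le\delta$ for every $f\in\mathcal F$;

(b) every union of cells is within $\delta$ of a decision set;

(c) $\epsilon_P(\operatorname{Tab}(\mathcal P))\le\delta$.

Let $d^*(\epsilon)$ be the least dimension of a space satisfying Assumption 2. Let $n^*(\epsilon)$ be the least number of cells of a table with $\epsilon_P\le\epsilon$. Either may be infinite.

*Corollary 2:* Let Assumption 1 hold, let some $w$ of length $k$ stand still, and let $\epsilon,\delta$ be as in Theorem 1.

(i) We have $n^*(\delta)/3\le d^*(\epsilon)\le n^*(\epsilon)$. In particular, finite-dimensional spaces satisfying Assumption 2 exist for every $\epsilon$ if and only if such tables do.

(ii) Suppose that $\mathcal X=[0,1]^s$ and that $\nu$ has density at most $B$. A space that satisfies Assumption 2 and contains the $s$ coordinate functions has dimension at least $(4e\delta)^{-s}/(6B)$.

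The next result makes no structural assumption on $\mathcal F$. Recall that a uniformly bounded class of finite pseudo-dimension is totally bounded in $L^1(\nu)$ [7].

*Theorem 3 (Non-Existence):* For every $\gamma\in[0.9,1)$ there are an $\epsilon_0>0$ and an MDP on the two-dimensional torus, with seven actions and smooth rewards, with the following properties.

(i) Under the uniform behaviour policy, Lebesgue measure $\nu$ is stationary and the trajectory is exponentially $\beta$-mixing.

(ii) Under any policy started from $\nu$, the state at time $m$ has density at most $2(m+1)$.

(iii) Every nonempty class $\mathcal F$ of bounded functions that is totally bounded in $L^1(\nu)$ has $\epsilon_P(\mathcal F)\ge\epsilon_0$.

By (ii), the constants $C_2(\nu,\nu)$, $C_3(\nu,\nu)$, $K(\nu)$ and $K_\gamma(\nu)$ of [1] are finite, and the top-Lyapunov exponent defined there is zero.

Both theorems rest on a statement about sets. Call a nonempty family $\mathcal C$ of measurable sets *$\epsilon$-closed* if, for all $A,B\in\mathcal C$, some member of $\mathcal C$ is within $\epsilon$ of $(A\cap B)^c$.

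*Theorem 4 (Stability of Boolean Algebras):* Let $\mathcal C$ be $\epsilon$-closed, $0<\epsilon\le1$, with VC-dimension at most $d$, where $d\ge1$ is an integer. There is a partition $\mathcal P$ with at most $3d$ cells such that the Hausdorff distance between $\mathcal C$ and $\mathcal U(\mathcal P)$ is $O(\ell(\epsilon))$.

To prove it, we construct a Boolean gate of constant size that increases entropy. We then take a random member of $\mathcal C$ whose law is unchanged when we apply the gate and round back into $\mathcal C$. Only one round of errors enters the analysis of this fixed point, yet its entropy must be nearly maximal.

### A. Amplifying Entropy

Call a random vector $Z\in\{0,1\}^I$, with $I$ finite, *$\theta$-dense* if $H(Z_J)\ge\theta|J|$ for all $J\subseteq I$. Given an ordering of $I$, put
$$h_i=H(Z_i\mid Z_{<i}),\qquad \beta_i=|1-2\,\mathbb P(Z_i=1\mid Z_{<i})| .$$
Then $1-h_i=\mathbb E\,\phi(\beta_i)$, where
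$$\phi(\beta)=1-h\Big(\frac{1-\beta}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)} .$$
The series shows that, for $\beta,\beta'\in[0,1]$,
$$\phi(\beta\beta')\le\beta'^2\phi(\beta),\qquad \beta^2\le(2\ln2)\,\phi(\beta).\tag{1}$$

We use repeatedly that adding an independent vector modulo 2 cannot decrease entropy. The first lemma is a form of Edmonds' greedy theorem [9].

*Lemma 5:* If $Z$ is $\theta$-dense, there is a random ordering under which $\mathbb E h_i\ge\theta$ for every $i$.

*Proof:* Given weights $c_i\ge0$, order the coordinates so that $c_1\ge\dots\ge c_n$, and put $c_{n+1}=0$. Then
$$\sum_ic_ih_i=\sum_j(c_j-c_{j+1})H(Z_1,\dots,Z_j)\ge\theta\sum_ic_i .$$
The minimax theorem gives the claim. ■

*Lemma 6:* For every $\kappa>0$ there is a Boolean function $\Phi$ with the following property. For every finite $I$ and every $0.9$-dense $Z\in\{0,1\}^I$, applying $\Phi$ coordinatewise to independent copies of $Z$ gives a vector of entropy at least $(1-\kappa)|I|$.

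*Proof:* Let $n=|I|$, and let $Z^{(m)}$ be the sum modulo 2 of $2^m$ independent copies of $Z$. For integers $b,M$ chosen below, the gate computes
$$\bigoplus_{m<M}Y^m,\qquad Y^m=\bigoplus_{j=1}^b\big(X^{m,j}\wedge\tilde X^{m,j}\big),$$
where the vectors $X^{m,j},\tilde X^{m,j}$ are all independent and are distributed as $Z^{(m)}$. It suffices to bound $H(Y^m)$ from below for one $m$.

Since entropies lie in $[0,n]$, some $m<M$ has $H(Z^{(m+1)})-H(Z^{(m)})\le n/M$. Put $X=Z^{(m)}$, which is $0.9$-dense, and $Y=Y^m$.

*Nearly uniform coordinates.* Fix an ordering, define $h_i,\beta_i$ for $X$, and let $R=\{i:h_i\ge1/2\}$. For an independent copy $X'$, the chain rule and further conditioning give
$$H(X\oplus X')\ge\sum_iH(X_i\oplus X'_i\mid X_{<i},X'_{<i})=\sum_i\big(1-\mathbb E\phi(\beta_i\beta_i')\big).$$
By (1), $\mathbb E\beta_i^2\le\ln2$ for $i\in R$, and
$$\frac nM\ge\sum_i(1-h_i)(1-\mathbb E\beta_i^2)\ge(1-\ln2)\sum_{i\in R}(1-h_i).$$
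As $H(X_R)\ge\sum_{i\in R}h_i$, we obtain, for every ordering,
$$|R|-H(X_R)\le4n/M.\tag{2}$$

Under the random ordering of Lemma 5, Markov's inequality gives $\mathbb P(i\in R)\ge0.8$ for each $i$. Draw $b$ such orderings independently, with sets $R_1,\dots,R_b$. Let $I'$ consist of the coordinates that lie in at least $3b/4$ of these sets. By Hoeffding's inequality we can fix an outcome with $|I'|\ge(1-e^{-b/200})n$.

*Comparison with an ideal source.* Let $q_j$ be the law that is uniform on the coordinates in $R_j$ and draws the others from their conditional law under $X$, chosen arbitrarily where it is undefined. By (2), the relative entropy of the law of $X$ with respect to $q_j$ is at most $4n/M$.

Let $\bar Y=\bigoplus_j(\xi^j\wedge\tilde\xi^j)$, with independent $\xi^j,\tilde\xi^j\sim q_j$. For $J\subseteq I'$, the marginal of $q_j$ on $J$ has squared Euclidean norm at most $2^{-|J\cap R_j|}$. The matrix $((-1)^{\langle u,v\rangle})_{u,v\in\{0,1\}^J}$ has operator norm $2^{|J|/2}$. Hence
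$$\Big|\mathbb E(-1)^{\sum_{i\in J}\bar Y_i}\Big|\le\prod_{j=1}^b2^{|J|/2-|J\cap R_j|}\le2^{-b|J|/4}.$$
By Fourier inversion, every value of $\bar Y_{I'}$ has probability at most $2^{-|I'|}(1+2^{-b/4})^{|I'|}$. By data processing, the relative entropy of $Y_{I'}$ with respect to $\bar Y_{I'}$ is at most $8bn/M$. Together these give
$$H(Y)\ge H(Y_{I'})\ge n(1-e^{-b/200})\big(1-\log_2(1+2^{-b/4})\big)-8bn/M .$$
Choose $b$, and then $M$, large enough in terms of $\kappa$. ■

### B. From Closed Families to Partitions

*Lemma 7:* Let $\mathcal C$ be as in Theorem 4 and finite, and let $\lambda_0$ be a distribution on $\mathcal C$. There is a partition $\mathcal P$ with at most $3d$ cells, all in the algebra generated by $\mathcal C$, such that

(i) $\mathbb E_{B\sim\lambda_0}\operatorname{dist}(B,\mathcal U(\mathcal P))=O(\epsilon)$;

(ii) $\operatorname{dist}(U,\mathcal C)=O(\ell(\epsilon))$ for every $U\in\mathcal U(\mathcal P)$.

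*Proof:* Every Boolean function is a formula in the operation $(A,B)\mapsto(A\cap B)^c$. If the formula has $j$ gates, rounding after each gate shows that its value on members of $\mathcal C$ is within $j\epsilon$ of $\mathcal C$. Fix a rule that rounds each set to a nearest member of $\mathcal C$.

Set $\kappa=1/400$ and take $\Phi$ from Lemma 6. Choose $t$ with $20(3/4)^t\le\kappa$, and $\eta\in(0,\kappa]$ with $h(\eta)\le\kappa$. These are absolute constants.

*Step 1: a fixed point.* Given a distribution $\lambda$ on $\mathcal C$, form the random set
$$Y=\Psi(A_1,\dots,A_t,B)\oplus\Phi(A'_1,A'_2,\dots).\tag{3}$$
Here $A_j,A'_j\sim\lambda$ and $B\sim\lambda_0$, the gate $\Psi$ is a uniformly random Boolean function of $t+1$ bits, and all of these are independent. Let $\hat Y$ be the rounding of $Y$.

The law of $\hat Y$ depends continuously on $\lambda$. By Brouwer's theorem we can choose $\lambda$ so that $\hat Y\sim\lambda$. The gates in (3) have bounded size, so $e(x)=\mathbb P(\hat Y(x)\ne Y(x))$ satisfies $\int e\,d\nu=O(\epsilon)$. Call $x$ *good* if $e(x)\le\eta$. The other states have measure $O(\epsilon)$.

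*Step 2: the cells.* Let $\rho(x,y)$ and $\rho_0(x,y)$ be the probabilities that a set drawn from $\lambda$, respectively $\lambda_0$, separates $x$ from $y$. The first term of (3) separates them with probability
$$p=\tfrac12\big[1-(1-\rho)^t(1-\rho_0)\big]\le\tfrac12 .$$
Adding the independent second term can only move this probability towards $1/2$. Since $\hat Y\sim\lambda$, it follows that $\rho\ge p-e(x)-e(y)$.

We always have $p\ge\rho_0/2$. If $\rho\le1/4$, concavity of $1-(1-\rho)^t$ also gives $p\ge3\rho/2$. Therefore
$$\rho\le\tfrac14\ \Longrightarrow\ \rho\le2\big(e(x)+e(y)\big)\ \text{ and }\ \rho_0\le6\big(e(x)+e(y)\big).\tag{4}$$
As $\rho$ is a pseudometric and $8\eta\le1/4$, the relation $\rho\le1/4$ is an equivalence relation on good states. Let $\mathcal P$ consist of its classes $C_1,\dots,C_n$ and the set of remaining states.

The functions $e$ and $\rho$ depend only on the atoms of the finite algebra generated by $\mathcal C$. So the cells belong to this algebra, and we can pick $x_i\in C_i$ minimizing $e$ on $C_i$. For $x\in C_i$, (4) gives
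$$\rho(x,x_i)\le4\eta,\qquad\rho_0(x,x_i)\le12e(x).\tag{5}$$
Approximating $B$ by the union of those $C_i$ with $x_i\in B$ proves (i).

*Step 3: counting the cells.* Let $Z=(A(x_1),\dots,A(x_n))$ with $A\sim\lambda$. We show by induction on $|I|$ that
$$H(Z_I)\ge(1-2\kappa)|I|\quad\text{for all }I\subseteq\{1,\dots,n\}.\tag{6}$$
Write $Y_I=(Y(x_i))_{i\in I}$. Each $x_i$ is good and $\hat Y\sim\lambda$, so $H(Y_I)\le H(Z_I)+h(\eta)|I|$. It thus suffices to show that $H(Y_I)\ge(1-\kappa)|I|$.

Suppose that $|I|\le20$. Distinct representatives have $\rho>1/4$. So the input of $\Psi$ at $x_i$ coincides with its input at another representative in $I$ with probability at most $20(3/4)^t\le\kappa$. Given the inputs, the values of $\Psi$ at distinct inputs are independent fair bits. The first term of (3) therefore has entropy at least $(1-\kappa)|I|$ on $I$.

Suppose that $|I|>20$. By induction, (6) holds for the proper subsets of $I$. In particular $H(Z_I)\ge(1-2\kappa)(|I|-1)\ge0.9|I|$. So $Z_I$ is $0.9$-dense, and Lemma 6 applies to the second term of (3). This proves (6).

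If $n\ge3d$, Sauer's lemma [8] shows that $Z$ takes at most $\sum_{j\le d}\binom nj\le2^{nh(1/3)}$ values. This contradicts (6), because $h(1/3)<0.92$. Hence $\mathcal P$ has at most $n+1\le3d$ cells.

*Step 4: a rough approximation of any union.* Draw an ordering from Lemma 5 with $\theta=1-2\kappa$. Generate $Z$ in this order, coupling each $Z_i$ optimally with a fresh fair bit $W_i$, as in [13]. Then $W$ is uniform on $\{0,1\}^n$. By (1) and Jensen's inequality,
$$\mathbb P(Z_i\ne W_i)=\tfrac12\mathbb E\beta_i\le\sqrt\kappa\quad\text{for every }i.$$
Draw $A\sim\lambda$ conditionally on its values $Z$ at the representatives. By (5), $\mathbb P(A(x)\ne W_i)\le\sqrt\kappa+4\eta$ for all $x\in C_i$.

Let $U\in\mathcal U(\mathcal P)$ take the value $u_i$ on $C_i$. The vector $W\oplus u$ is also uniform, so we can couple a set $A'\sim\lambda$ to it in the same way. At each good state, $A\oplus A'$ differs from $U$ with probability at most $2(\sqrt\kappa+4\eta)<1/6$. Let $S_0$ be the rounding of $A\oplus A'$.

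*Step 5: error correction.* Let $S_{m+1}$ be the rounded majority of three independent copies of $S_m$. Put $p_m(x)=\mathbb P(S_m(x)\ne U(x))$. Then
$$p_0\le\tfrac16+e_0,\qquad p_{m+1}\le3p_m^2+e_{m+1},$$
for nonnegative functions $e_m$ with $\int e_m\,d\nu=O(\epsilon)$. Here $e_0$ also accounts for the states that are not good.

Put $q_m=\min(1,3p_m)$, $\alpha_m=2^{-2^m}$ and $y_m=(q_m-\alpha_m)_+$. We have $q_{m+1}\le q_m^2+3e_{m+1}$, and so
$$y_0\le3e_0,\qquad y_{m+1}\le(1+\alpha_m)y_m+3e_{m+1}.$$
Since $\prod_{m\ge0}(1+\alpha_m)=2$, we get $p_m\le q_m\le\alpha_m+6\sum_{j\le m}e_j$. For $m=\lceil\log_2\log_2(4/\epsilon)\rceil$ this gives $\mathbb E\|S_m-U\|=O(\ell(\epsilon))$, which proves (ii). ■

*Proof of Theorem 4:* We may assume $\epsilon\le1/2$, since otherwise one cell suffices. A VC class is totally bounded [7], and a finite $\epsilon$-net inside $\mathcal C$ is $2\epsilon$-closed. So we may also assume that $\mathcal C$ is finite.

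Let $\omega=O(\ell(\epsilon))$ bound both errors in Lemma 7. Only finitely many partitions can arise there. By the minimax theorem there is a random partition $\mathcal P$, always having at most $3d$ cells and satisfying (ii), such that
$$\mathbb E\operatorname{dist}(A,\mathcal U(\mathcal P))\le\omega\quad\text{for every }A\in\mathcal C.\tag{7}$$
Let $\mathcal Q$ be an independent copy of $\mathcal P$, and let $U$ be uniform on $\mathcal U(\mathcal Q)$. By (ii) and (7), $\mathbb E\operatorname{dist}(U,\mathcal U(\mathcal P))\le2\omega$. Fix a value $\mathcal P_0$ of $\mathcal P$ for which this bound holds.

Given $\mathcal Q$, any $V\in\mathcal U(\mathcal Q)$ is the sum modulo 2 of the two uniform sets $U$ and $U\oplus V$. Hence
$$\operatorname{dist}(V,\mathcal U(\mathcal P_0))\le2\,\mathbb E\big[\operatorname{dist}(U,\mathcal U(\mathcal P_0))\mid\mathcal Q\big].$$
For $A\in\mathcal C$, take $V$ nearest to $A$ and average over $\mathcal Q$. This gives $\operatorname{dist}(A,\mathcal U(\mathcal P_0))\le\omega+4\omega$. The other direction is (ii). ■

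### C. Proof of the Main Result

*Lemma 8:* Under the hypotheses of Theorem 1, $\operatorname{dist}(T_a\mathbb I_A,\mathcal F)=O(K\epsilon)$ for all $A\in\mathcal C$ and all actions $a$. Moreover, for some partition $\mathcal P$ with at most $3d$ cells, $\mathcal U(\mathcal P)$ is within Hausdorff distance $O(kK^k\ell(\epsilon))$ of $\mathcal C$.

In case (P), the members of $\mathcal F$ may be arbitrary bounded functions, and it is enough that each constant in $[0,1]$ is at distance at most $\epsilon$ from $\mathcal F$.

*Proof:* Put $\epsilon_1=kK^k\epsilon$. We may assume that $\epsilon_1$ is below a small absolute constant, since otherwise one cell suffices for the second claim.

Taking all components of $f$ equal in Definition 1 shows that $\operatorname{dist}(T_au,\mathcal F)\le K\operatorname{dist}(u,\mathcal F)+\epsilon$ for any bounded $u$. Consequently, if
$$\operatorname{dist}(T_av,\mathcal F)=O(K\epsilon)\quad\text{for all }a,\tag{8}$$
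then $\operatorname{dist}(T_wv,\mathcal F)=O(\epsilon_1)$.

Let $A,B\in\mathcal C$, and let $v$ be a $[0,1]$-valued function of $(\mathbb I_A,\mathbb I_B)$. If $x$ is loose for neither set, the measure $\gamma^kP_w(\cdot\mid x)$ gives mass at least $0.8$ to $\{v=v(x)\}$. The discounted rewards collected along $w$ lie in $[0,1-\gamma^k]$. So, outside a set of measure $2\epsilon$,
$$0.8\,v\le T_wv\le0.8\,v+0.2 .\tag{9}$$

*Case (V).* Each decision set has the form $\{g>0\}$ with $g\in\mathcal G$. As $j\to\infty$, the functions $\Gamma(jg)$ and $\Gamma(1-jg)$ converge pointwise to the indicators of this set and of its complement. By dominated convergence, (8) holds for $\mathbb I_A$ and for
$$v=\max(\mathbb I_{A^c},\mathbb I_{B^c})=\mathbb I_{(A\cap B)^c}.$$
Take $f\in\mathcal F$ within $O(\epsilon_1)$ of $T_wv$. By (9) and Markov's inequality, $\{f>1/2\}$ is within $O(\epsilon_1)$ of $(A\cap B)^c$.

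*Case (P).* Let $A=\{g\ge g'\}$. The greedy policy of $(g,g',\dots,g')$ plays action 1 exactly on $A$. Apply its evaluation operator to $(f_c,f_{c'},\dots,f_{c'})$, where $f_c,f_{c'}\in\mathcal F$ are within $2\epsilon$ of constants $c,c'\in[0,1]$. This shows that (8) holds for $c\,\mathbb I_A+c'\,\mathbb I_{A^c}$. Now take
$$v=\tfrac13\mathbb I_A+\mathbb I_{A^c},\qquad v'=\tfrac23\mathbb I_B .$$
Where (9) holds, $T_wv-T_wv'$ is at most $-1/15$ on $A\cap B$ and at least $1/15$ elsewhere. If $f,f'\in\mathcal F$ are within $O(\epsilon_1)$ of $T_wv,T_wv'$, then $\{f\ge f'\}$ is within $O(\epsilon_1)$ of $(A\cap B)^c$.

In both cases $\mathcal C$ is $O(\epsilon_1)$-closed. If $d$ bounds the dimension, Theorem 4 finishes the proof.

If $d$ bounds $\log_2\mathcal N(\epsilon,\mathcal F)$, fix a minimal cover. Assign to each $A\in\mathcal C$ a centre $g_A$ within $O(\epsilon_1)$ of $T_w\mathbb I_A$. By (9), $A$ is within $O(\epsilon_1)$ of $\{g_A>1/2\}$. Keeping one set for each centre used gives an $O(\epsilon_1)$-net of $\mathcal C$ with at most $2^d$ members. This net is $O(\epsilon_1)$-closed and has VC-dimension at most $d$, so Theorem 4 applies to it. ■

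*Proof of Theorem 1:* Take $\mathcal P$ from Lemma 8, and let $\omega$ be the Hausdorff bound given there. Part (b) is immediate.

For $A\in\mathcal C$ we have $\|\mathbb I_A-E_{\mathcal P}\mathbb I_A\|\le2\omega$. Every $f\in\mathcal F$ is an average of indicators of decision sets: use $\{f\ge t\}$ in case (P) and $\{f>t\}$ in case (V), with $t$ uniform on $(0,1)$. So $\|f-E_{\mathcal P}f\|\le2\omega$, which is (a).

Let $U\in\mathcal U(\mathcal P)$. Approximate $U$ by a decision set $A$, then $T_a\mathbb I_A$ by a member of $\mathcal F$, and then apply (a). This yields
$$\operatorname{dist}(T_a\mathbb I_U,\operatorname{Tab}(\mathcal P))\le K\omega+O(K\epsilon)+2\omega\le\delta .$$
The table is the convex hull of $\mathcal U(\mathcal P)$ and $T_a$ is affine, so the bound extends to $T_av$ for every $v\in\operatorname{Tab}(\mathcal P)$. Since $v_{f,g}$ lies in the table whenever all components of $f$ and $g$ do, (c) follows. ■

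*Proof of Corollary 2:* A table with $n$ nonempty cells has both dimensions equal to $n$, and it has the form required in (P) and in (V). Together with Theorem 1(c), this gives (i).

For (ii), apply Theorem 1(a) to each coordinate. With probability at least $1/2$, a state drawn from $\nu$ is within $\ell_1$-distance $2s\delta$ of the mean of its cell. An $\ell_1$-ball of this radius has volume $(4s\delta)^s/s!\le(4e\delta)^s$. Hence $3dB(4e\delta)^s\ge1/2$. ■

### D. A Problem with No Invariant Space

*Proof of Theorem 3:* Let $\mathcal X=\mathbb R^2/\mathbb Z^2$. Let $\mathcal M$ consist of the four measure-preserving maps
$$(x_1,x_2)\mapsto(x_1\pm2x_2,\,x_2),\qquad(x_1,x_2)\mapsto(x_1,\,x_2\pm2x_1).$$
To *reset* means to draw the next state from $\nu$. The actions are as follows.

- One action waits, with reward $(1-\gamma)(1+\sin2\pi x_1)/2$.
- For each $M\in\mathcal M$, one action moves to $Mx$ with probability $1/8$ and otherwise resets. Its reward is zero.
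- Two actions always reset, with rewards $0$ and $1-\gamma$.

All kernels preserve $\nu$, and the behaviour policy resets with a fixed positive probability at every step. This gives (i).

For (ii), split according to the time of the last reset, counting time zero as one, and the sequence of successful moves since then. The state after a reset is uniform. Given that state, a prescribed sequence of $j$ moves succeeds with probability at most $8^{-j}$. So the density at time $m$ is at most $(m+1)\sum_{j\ge0}4^j8^{-j}=2(m+1)$.

For (iii), suppose that there are totally bounded classes with $\epsilon_P(\mathcal F)\le\epsilon$ for arbitrarily small $\epsilon$. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform over the sets involved.

*An almost invariant partition.* Let $\Delta=\sup_{c\in[0,1]}\operatorname{dist}(c,\mathcal F)$, which is finite. Each $c\in[0,1]$ equals $\gamma c'$ or $1-\gamma+\gamma c'$ for some $c'\in[0,1]$. The two reset actions therefore give $\Delta\le\epsilon+\gamma\Delta$. So Lemma 8 applies, with the wait action, $K=1$, and $\epsilon/(1-\gamma)$ in place of $\epsilon$. We obtain a finite partition $\mathcal P$ with $\mathcal U(\mathcal P)$ at Hausdorff distance $o(1)$ from $\mathcal C$.

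For $A\in\mathcal C$ and the action $a$ belonging to $M$,
$$T_a\mathbb I_A=\tfrac{7\gamma}8\nu(A)+\tfrac\gamma8\mathbb I_{M^{-1}A}.$$
Compare an approximant in $\mathcal F$ of this function with an approximant of the constant midway between its two values. This shows that $M^{-1}A$ is within $o(1)$ of $\mathcal C$. Consequently
$$\operatorname{dist}(M^{-1}U,\mathcal U(\mathcal P))=o(1)\quad\text{for all }U\in\mathcal U(\mathcal P),\ M\in\mathcal M.\tag{10}$$
The reward of the wait action is the image of the constant $0$ under its operator, so it too is within $o(1)$ of $\mathcal F$. Comparing it with $(1-\gamma)/2$ shows that $\{0<x_1<1/2\}$ is within $o(1)$ of a union of cells. Hence every cell has measure at most $1/2+o(1)$.

*An almost invariant kernel.* Let $C_i$ be the cells of positive measure, $\nu_i=\nu(C_i)$, and
$$u(x,y)=\sum_i\nu_i^{-1/2}\,\mathbb I_{C_i}(x)\,\mathbb I_{C_i}(y),\qquad u^M(x,y)=u(Mx,My).$$
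The function $u$ has norm one in $L^2(\nu\otimes\nu)$. Its mean $\bar u=\sum_i\nu_i^{3/2}$ satisfies $\bar u^2\le\max_i\nu_i\le1/2+o(1)$.

Fix $M$ and put $m_{ij}=\nu(C_i\cap M^{-1}C_j)$. Let $\xi$ assign independent random signs to the cells. By (10), $E_{\mathcal P}(\xi\circ M)$ has squared $L^2$ norm $1-o(1)$. Averaging over $\xi$ gives $\sum_{i,j}m_{ij}^2/\nu_i=1-o(1)$. The same argument for $M^{-1}$ gives $\sum_{i,j}m_{ij}^2/\nu_j=1-o(1)$. Since $\sqrt{ab}\ge a+b-1$ on $[0,1]^2$,
$$\langle u,u^M\rangle=\sum_{i,j}m_{ij}\sqrt{\frac{m_{ij}}{\nu_i}\cdot\frac{m_{ij}}{\nu_j}}\ge1-o(1).\tag{11}$$

*A spectral gap.* We now use the standard argument for the Margulis expander [15]. The maps in $\mathcal M$ permute the nonzero frequencies $\zeta=(z,z')\in\mathbb Z^2\times\mathbb Z^2$, acting on each component by $(p,q)\mapsto(p\pm2q,q)$ or $(p,q\pm2p)$. Define the size of $\zeta$ as the $\ell_1$ norm of its first nonzero component $(p,q)$.

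If $|p|$ and $|q|$ are distinct and nonzero, three neighbours of $\zeta$ are larger and one is smaller. Otherwise two are larger and two have equal size. Apply $2ab\le\tau a^2+\tau^{-1}b^2$ to the moduli of the Fourier coefficients at $\zeta$ and at a neighbour. Take $\tau=3^{-1/2}$, $1$ or $3^{1/2}$ according as the neighbour is larger, equal or smaller. The four weights at any $\zeta$ sum to at most $2\sqrt3$. Thus
$$\frac14\sum_{M\in\mathcal M}\langle u,u^M\rangle\le\bar u^2+\frac{\sqrt3}2(1-\bar u^2)\le\frac12+\frac{\sqrt3}4+o(1).$$
This contradicts (11). ■

## V. Discussion

### A. The Conditions

*One copy of the space for each action.* We use the product class $\mathcal F^L$ of [1], [2]. Our results do not cover classes that tie the actions together, such as networks with trainable shared hidden layers. Some restriction is needed, since the single action-value function $Q^*$ always forms an invariant class.

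*Policy evaluation or rescaling.* For value iteration without the closure condition in (V), finite almost-invariant classes exist in every MDP. Let $\mathcal F_0=\{0\}$, and let $\mathcal F_{m+1}$ consist of all $T_av_{f,f}$ with $f\in\mathcal F_m^L$. By contraction in the supremum norm, $\epsilon_V(\mathcal F_m)\le\gamma^m$. In the MDP of Theorem 3, the invariance hypothesis of value iteration can therefore be met, while that of policy iteration cannot.

*Small drift.* If every action resets the state and the rewards vanish, then every space containing the constants is invariant. So the drift condition cannot be dropped. It does not require an exact return, however. Suppose that $\gamma\ge0.9$ and that some action moves the state by at most a distance $\Delta$. Then only states within $\Delta$ of the other side of a decision set can be loose for it.

*The obstruction in Theorem 3.* Deterministic moves alone do not cause it. Replace $\mathcal M$ by finitely many measure-preserving bijections that generate an amenable group. By the Ornstein–Weiss theorem [16], the orbits can be cut measurably into pieces of bounded size, so that a move leaves its piece only from a set of measure at most $\epsilon$. Regard each piece as a graph rooted at the current state, with edges labelled by moves and vertices by rewards rounded to multiples of $\epsilon$. The isomorphism types form a finite partition. Outside the exceptional set, the type of a state determines the types of its images under the moves. The resulting table has $\epsilon_P\le2\epsilon$.

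*Limits of the results.* The absolute constant in Theorem 1 is very large, and we do not know whether the factor $\log\log(1/\epsilon)$ is necessary. The theorems concern the hypothesis under which the algorithms are analysed. They do not show that the algorithms fail when it is violated.

### B. Related Work

Earlier existence results [1], [3] give sufficient conditions, based on the smoothing effect of the transitions. The closest structural results known to us start from a special form of the space. Chen and Jiang [4] show that a piecewise constant class is complete exactly when its partition is a bisimulation. Theorem 1 derives the partition from approximate completeness of a nonlinear class. Jin et al. [17] show that, under mild conditions, exact invariance of a linear space under all policies forces a linear MDP, while Zanette et al. [18] show that low inherent Bellman error is a weaker requirement. Lee and Oh [19] prove that an exact linear MDP with few successors per state needs a dimension comparable to the number of states. Our results need neither linearity nor exactness, and the error they tolerate does not shrink with the dimension.

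Theorem 4 is a stability result in the sense of Ulam. Related results concern approximate homomorphisms of Boolean algebras [20] and approximate $C^*$-algebras in operator norm [21]. We are not aware of an earlier one for families of sets that are closed only up to small measure.

Several ingredients of the proofs are borrowed. Lemma 6 combines polarization [10] with the inner-product extractor [11], applied coordinatewise as in [12]. Step 4 of Lemma 7 uses Marton's coupling [13], and Step 5 uses von Neumann's restoration by majority [14]. Passing to the diagonal action in Section IV-D follows the idea of stable spectral gap in ergodic theory [22].

## VI. Conclusions

We studied the function spaces that satisfy the invariance hypothesis of fitted policy iteration. Under one-step smoothness, and when the agent can stand still, any such space that contains the constants is close to a lookup table of comparable size. For some problems no such space of finite capacity exists. In this setting, a guarantee that explains an advantage of nonlinear approximation over state aggregation must rest on a different hypothesis, such as a space that grows with the iterations or ties the actions together. The main open problem is to find the corresponding structure theorem when the noise is strong enough to blur the decision sets.
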